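# Primitive moves, zeros and normal laws in 0–1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draw a 0–1 solution $y$ of an integer system $Ay=b$, uniformly or with positive product weights. Let $D_c$ be the largest change of a linear form $c$ along an edge of the solution polytope. If $c^{\mathsf T}y$ has standard deviation $\sigma>0$, we prove that its law is within $5D_c/\sigma$ of a normal law in Kolmogorov distance, for every $A$ and $b$. Its moment generating function has no zero within $\pi/(2D_c)$ of the real axis, and no distance above $\pi/D_c$ works for all weights. For exact covers the optimal distance is $\pi/D_c$, which extends the theorems of Heilmann–Lieb and Chudnovsky–Seymour. The general bounds follow from an exchange theorem: the difference of two independent solutions splits into primitive moves with independent fair signs.

## 1 Introduction

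A point of an integer hull is an average of integer solutions in many ways. Liu [13, Theorem 6.2] finds a concentrated average, in which a linear form varies by no more than it can change under one primitive move. We ask what the same constant says about the average of maximum entropy. For 0–1 variables it controls both the distance from a normal law and the complex zeros, whatever the equations are.

Let $A$ be an integer $m\times n$ matrix, and suppose that $S=\{y\in\{0,1\}^n: Ay=b\}$ is nonempty. For $\zeta\in\mathbb C^n$ and $u\in\mathbb R^n$, put

$$Z(\zeta)=\sum_{y\in S}e^{\zeta^{\mathsf T}y},\qquad \mu_u(y)=e^{u^{\mathsf T}y}/Z(u).$$

The law $\mu_0$ is uniform, and each $\mu_u$ has maximum entropy among laws on $S$ with its mean. For $c\in\mathbb R^n$, let $D_c$ be the maximum of $|c^{\mathsf T}(x-y)|$ over the edges $xy$ of $\operatorname{conv}S$, or zero if $|S|=1$. These edges are exactly the pairs that differ by a primitive move (Lemma 2.1).

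**Theorem 1.1 (Normal law).** *Let $X$ have law $\mu_u$, and let $W=c^{\mathsf T}X$ have mean $\eta$ and variance $\sigma^2>0$. With $\Phi$ the standard normal distribution function,*

$$\sup_x\left|\Pr(W\le x)-\Phi\Big(\frac{x-\eta}{\sigma}\Big)\right|\le\frac{5D_c}{\sigma}. \tag{1}$$

*For every $r\ge0$,*

$$\Pr(|W-\eta|\ge r)\le2\exp\left(-\frac{r^2}{2\sigma^2+4D_cr/3}\right). \tag{2}$$

**Theorem 1.2 (Zeros).**

*(a) For every system, $Z(u+i\theta)\ne0$ whenever $u,\theta\in\mathbb R^n$ and $D_\theta\le\pi/2$.*

*(b) For an exact cover system, meaning that $A$ is a 0–1 matrix and $b=\mathbf 1$, the same holds whenever $D_\theta<\pi$.*

*(c) For every system and every $c$ with $D_c>0$, there are real $u$ and $t$ with $Z(u+itc)=0$ and $t$ arbitrarily close to $\pi/D_c$.*

The binomial law shows that the order of (1) is optimal. Parts (a) and (c) determine the zero-free region common to all weights up to a factor two. Part (b) closes this gap for exact covers. We do not know whether its conclusion holds for every system.

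Two perfect matchings differ in disjoint alternating cycles, which can be switched independently. For general equations the decomposition of a difference is not unique, and switching one part changes the available decompositions. However, the *number* of ways to split the difference in two depends only on its support. Splitting at random therefore yields independent signs (Section 2). The squared modulus of $Z$ becomes an average of products of cosines (Section 3), whose monotonicity gives the normal law (Section 4). Exact covers have a separate induction (Section 5). Table 1 lists applications from Sections 5 and 6.

**Table 1:** Edge constants and their consequences.

| Solutions | Statistic | Bound on $D_c$ | Consequence |
|---|---|---|---|
| $m$ equations, entries of magnitude at most $\Delta$ | Any $c$ | $(2m\Delta+1)^m\lVert c\rVert_\infty$ | Normal approximation uniform in $n,b,u$ |
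| Heights with steps $\pm1$ on a connected graph | A height difference | $2$ | Normal error at most $10/\sigma$ |
| $My=b+ka$, with $M$ totally unimodular and $\gcd(a)=1$ | $k$ | $1$ | No roots in the open right half-plane |
| Stable sets | Size | Largest imbalance of a connected induced bipartite subgraph | Optimal zero-free sector |
| Perfect matchings | Any $c$ | Largest change on an alternating cycle | Optimal zero-free strip |

Both restrictions on $S$ matter. Under the inequality $\sum_i y_i\le n/2$, each edge changes $\sum_i y_i$ by at most one, yet the uniform law gives a half-normal limit. A single variable uniform on $\{0,\dots,U\}$ has unit primitive moves and is not asymptotically normal. Section 6 allows larger ranges under binomial and related weights.

**Prior work.** Heilmann and Lieb [9] proved that matching polynomials are real-rooted, and Godsil [8] deduced normal limits. Chudnovsky and Seymour [2] extended real-rootedness to stable sets of claw-free graphs. Leake and Ryder [11] showed that real-rootedness for all positive weights characterizes those graphs. Wagner [18] obtained zero-free sectors for degree constraints. These results concern particular graphical systems. In the direction of Theorem 1.2(c), Alimohammadi et al. [1] showed that zero-free sectors force short edges in a Newton polytope. Parts (a) and (b) are converses for 0–1 equations.

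Lebowitz et al. [12] and Michelen and Sahasrabudhe [15] derive normal laws from zero-free regions. For integral $c$, the latter work and Theorem 1.2(a) give (1) with an unspecified constant. We also use their idea of exploiting monotonicity of the modulus. Leake and Mohammadi Yekta [10] prove log-concavity results for lattice points of totally unimodular polytopes.

Switching parts of two samples is the basis of McQuillan's windability [14] and Sheffield's cluster swapping [17]. The closest precursor of our exchange is an identity of Csikvári and Imolay [4, Theorem 1.1], who split two Eulerian orientations along the edges where they agree. Equation (3) is a pointwise form of that identity for an arbitrary matrix.

## 2 Exchanges with fair signs

We use the terminology of [13, Section 6.1]. The *moves* are the nonzero integer solutions of $Ag=0$. A vector is *conformal* to $h$ if each of its coordinates lies between zero and the corresponding coordinate of $h$. A move is *primitive* if it is the only move conformal to itself.

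**Lemma 2.1 (Edges).** *Distinct $x,y\in S$ span an edge of $\operatorname{conv}S$ if and only if $x-y$ is primitive. In that case they are the only points of $S$ in the smallest face of the cube containing them.*

*Proof.* The points of $S$ in that face are $y$ and the vectors $y+g$, where $g$ is a move conformal to $x-y$. If $x-y$ is primitive, there are just two, and they span an edge. Otherwise take such a move $g\ne x-y$. The points $y+g$ and $x-g$ lie in $S\setminus\{x,y\}$ and have the same midpoint as $x,y$. Hence $xy$ is not an edge. □

For $J\subseteq[n]$, let $T_J$ be the set of kernel vectors that equal $\pm1$ on $J$ and zero elsewhere. A *cube law on $J$* is the law of $\sum_j\varepsilon_jg_j$, where the $g_j$ are fixed primitive moves with entries in $\{0,\pm1\}$, their supports partition $J$, and the $\varepsilon_j$ are independent fair signs.

**Lemma 2.2 (Splitting).** *If $T_J$ is nonempty, its uniform law is a convex combination of cube laws on $J$.*

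*Proof.* We induct on $|J|$. The empty sum handles $J=\varnothing$, so let $J\ne\varnothing$ and fix $h\in T_J$. For $I\subseteq J$, let $h_I$ agree with $h$ on $I$ and vanish elsewhere.

As $I$ varies, $h-2h_I$ runs once through all sign vectors on $J$. It lies in the kernel exactly when $h_I$ does. Thus precisely $|T_J|$ subsets satisfy $Ah_I=0$, regardless of $h$. Two of them are $\varnothing$ and $J$.

If $|T_J|=2$, then $h$ is primitive and $T_J=\{h,-h\}$ carries a cube law. Otherwise $|T_J|>2$. Each set $T_I+T_{J\setminus I}$ is contained in $T_J$, and it contains $h$ exactly when $Ah_I=0$. The count above gives an identity of indicator functions,

$$(|T_J|-2)\,\mathbf 1_{T_J}=\sum_{\varnothing\ne I\subsetneq J}\mathbf 1_{T_I+T_{J\setminus I}}. \tag{3}$$

So the uniform law on $T_J$ is a mixture of the uniform laws on the nonempty sets $T_I+T_{J\setminus I}$. Each of these is the law of a sum of independent uniform elements of $T_I$ and $T_{J\setminus I}$, because the supports are disjoint. Apply the induction hypothesis to both summands. □

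**Theorem 2.3 (Fair exchange).** *For each $u$ there is a joint law of a vector $s$ and a list $g_1,\dots,g_K$ of edge vectors of $\operatorname{conv}S$ with disjoint supports such that, for fair signs independent of each other and of these data,*

$$X=\tfrac12\Big(s+\sum_j\varepsilon_jg_j\Big),\qquad Y=\tfrac12\Big(s-\sum_j\varepsilon_jg_j\Big)$$

*are independent samples from $\mu_u$.*

*Proof.* Draw $s$ as the sum of two independent samples, and put $J=\{i:s_i=1\}$. Since $As=2b$, the map $h\mapsto((s+h)/2,(s-h)/2)$ is a bijection from $T_J$ to the ordered pairs in $S$ with sum $s$. All these pairs have weight $e^{u^{\mathsf T}s}$. Given the sum, the difference of two independent samples is therefore uniform on $T_J$.

Draw this difference by choosing a cube law from Lemma 2.2 and then its signs. Every choice of signs gives $X\in S$, and changing $\varepsilon_j$ changes $X$ by $\pm g_j$. By Lemma 2.1, each $g_j$ is an edge vector. □

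Write $\mathbb E_u$ for expectation in this construction. Taking the second moment of $c^{\mathsf T}(X-Y)$ gives

$$\operatorname{Var}(c^{\mathsf T}X)=\tfrac12\,\mathbb E_u\sum_j(c^{\mathsf T}g_j)^2. \tag{4}$$

**Integer levels.** In [13, Theorem 6.2], unit changes along primitive moves characterize integrality of the level slices. They also constrain the weights of those slices.

**Corollary 2.4.** *Suppose that $c$ is integral and $D_c\le1$. Let $k_-,k_+$ be the extreme values of $c$ on $S$, and put $p_k=\mu_u\{y:c^{\mathsf T}y=k\}$. For integers $k_-<k<k_+$ and $d=\min(k-k_-,k_+-k)$,*

$$p_k^2\ge(1+1/d)\,p_{k-1}p_{k+1}.$$

*Proof.* Condition on $s$ with $c^{\mathsf T}s=2k$ and on the list. Then $c^{\mathsf T}(X-Y)$ is even and is a sum of fair signs, say $2j$ of them. The levels $k\pm j$ both occur in $S$, so $j\le d$. The level pairs $(k,k)$ and $(k+1,k-1)$ have conditional probabilities $4^{-j}\binom{2j}{j}$ and $4^{-j}\binom{2j}{j+1}$. The second is $j/(j+1)\le d/(d+1)$ times the first. Average over the conditioning. □

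## 3 Zeros for arbitrary equations

For real $u,\theta$, average $e^{i\theta^{\mathsf T}(X-Y)}$ over the signs in Theorem 2.3. This gives

$$\frac{|Z(u+i\theta)|^2}{Z(u)^2}=\mathbb E_u\prod_{j=1}^K\cos(\theta^{\mathsf T}g_j). \tag{5}$$

*Proof of Theorem 1.2(a).* If $D_\theta\le\pi/2$, every factor in (5) is nonnegative. The event $X=Y$ has positive probability, and on it the product is empty and equals one. The expectation is therefore positive. □

*Proof of Theorem 1.2(c).* Choose an edge $xy$ with $c^{\mathsf T}(x-y)=D_c$, and put $v=x+y-\mathbf 1$. By Lemma 2.1, the maximum of $v$ on $S$ is attained only at $x$ and $y$. As $N\to\infty$,

$$e^{-Nv^{\mathsf T}x}Z(Nv+wc)\longrightarrow e^{wc^{\mathsf T}y}\big(1+e^{wD_c}\big)$$

locally uniformly in $w\in\mathbb C$. Hurwitz's theorem supplies zeros $w_N\to i\pi/D_c$ of the left side. Take $u=Nv+(\operatorname{Re}w_N)c$ and $t=\operatorname{Im}w_N$. □

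## 4 The normal law

We use two classical results.

**Proposition 4.1 (Robertson [16]).** *Let $F$ be analytic in the unit disk, with $F(0)=0$, $F'(0)=1$ and $\operatorname{Im}F(\xi)\operatorname{Im}\xi\ge0$. Then there is a probability measure $\rho$ on $[-1,1]$ such that*

$$F(\xi)=\int\frac{\xi}{1-2a\xi+\xi^2}\,d\rho(a).$$

**Proposition 4.2 (Esseen smoothing [7, Section XVI.3]).** *If a centered random variable has characteristic function $\varphi$, its Kolmogorov distance from $N(0,\sigma^2)$ is at most*

$$\frac1\pi\int_{-1}^{1}\frac{|\varphi(t)-e^{-\sigma^2t^2/2}|}{|t|}\,dt+\frac{24}{\pi\sqrt{2\pi}\,\sigma}.$$

Take $W$ as in Theorem 1.1. Equation (4) gives $D_c>0$, and we scale $c$ so that $D_c=1$. By Theorem 1.2(a), the function $f(w)=\log\mathbb Ee^{wW}$ has an analytic branch on the strip $|\operatorname{Im}w|<\pi/2$ that is real on the real axis.

**Lemma 4.3 (The tilted mean).** *There is a probability measure $\rho$ on $[-1,1]$ such that, throughout this strip,*

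$$f'(w)-\eta=\sigma^2\int\frac{\tanh w}{1-a\tanh w}\,d\rho(a). \tag{6}$$

*Proof.* Fix a real $x$, and apply (5) with weights $u+xc$ and $\theta=tc$. The law of the list does not depend on $t$. For $0\le t<\pi/2$, each cosine is nonnegative and nonincreasing in $t$. Hence $\operatorname{Re}f(x+it)$ is nonincreasing there. Its derivative in $t$ is $-\operatorname{Im}f'(x+it)$. Together with conjugation, this gives $\operatorname{Im}f'(w)\operatorname{Im}w\ge0$.

The map $\xi=\tanh(w/2)$ takes the strip conformally onto the unit disk and preserves the sign of the imaginary part. Since $f'(0)=\eta$ and $f''(0)=\sigma^2$, Proposition 4.1 applies to $F(\xi)=(f'(w)-\eta)/(2\sigma^2)$. Substituting $2\xi/(1+\xi^2)=\tanh w$ gives (6). □

*Proof of Theorem 1.1.* Put $\psi(t)=f(it)-i\eta t$, so that $e^{\psi}$ is the characteristic function of $W-\eta$. By (6),

$$\psi'(t)=-\sigma^2\int\frac{\tan t}{1-ia\tan t}\,d\rho(a).$$

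For $0\le t\le1$, the integrand has real part at least $\sin t\cos t$. Its distance from $t$ is at most $\tan^2t+\tan t-t\le3t^2$. For the last inequality, the quotient by $t^2$ has nonnegative Taylor coefficients and is below $3$ at $t=1$. Integration and conjugation give, for $|t|\le1$,

$$\operatorname{Re}\psi(t)\le-\frac{\sigma^2\sin^2t}{2}\le-\frac{\sigma^2t^2}{3},\qquad \left|\psi(t)+\frac{\sigma^2t^2}{2}\right|\le\sigma^2|t|^3.$$

It follows that $|e^{\psi(t)}-e^{-\sigma^2t^2/2}|\le\sigma^2|t|^3e^{-\sigma^2t^2/3}$. Proposition 4.2 bounds the distance in (1) by

$$\left(\frac{3^{3/2}}{2\sqrt\pi}+\frac{24}{\pi\sqrt{2\pi}}\right)\frac1\sigma<\frac5\sigma.$$

For real $w\ge0$, the integrand in (6) is largest at $a=1$, where it equals $(e^{2w}-1)/2$. Thus, for $0\le w<3/2$,

$$f(w)-\eta w\le\frac{\sigma^2}{4}\big(e^{2w}-1-2w\big)\le\frac{\sigma^2w^2}{2(1-2w/3)}.$$

Markov's inequality at $w=r/(\sigma^2+2r/3)$ bounds the upper tail by half the right side of (2). Apply the same argument to $-c$. □

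## 5 Exact covers

Deleting columns of an exact cover system gives another such system. Its polytope is a face of the original one, so $D_\theta$ cannot increase. We split the solutions along one row and compare the pieces in pairs, following the idea of pairwise compatibility in [2].

*Proof of Theorem 1.2(b).* Fix $\theta$ with $D_\theta<\pi$. We induct on $|S|$, proving the assertion for all $u$ together. First delete the columns whose variables vanish throughout $S$.

Suppose that every row has at most two ones. The equations are then of the forms $y_p=1$ and $y_p+y_q=1$. In each connected group of variables, one value determines all the others. Thus $\operatorname{conv}S$ is a product of points and segments, and

$$Z(\zeta)=e^{\zeta^{\mathsf T}y^0}\prod_j\big(1+e^{\zeta^{\mathsf T}g_j}\big)$$

for a solution $y^0$ and edge vectors $g_j$. At $\zeta=u+i\theta$ no factor vanishes, since $|\theta^{\mathsf T}g_j|<\pi$.

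Otherwise some row has its ones in columns $1,\dots,k$, after renumbering, with $k\ge3$. The sets $S_p=\{y\in S:y_p=1\}$ are nonempty and partition $S$. Each $S_p$ and each $S_p\cup S_q$ arises by deleting columns and is smaller than $S$. The induction hypothesis applies to all of them, with any phase vector $t\theta$ for $0\le t\le1$.

In particular the sums

$$z_p(t)=\sum_{y\in S_p}e^{(u+it\theta)^{\mathsf T}y}$$

are nonzero. Let $\alpha_p(t)$ be the continuous argument of $z_p(t)$ with $\alpha_p(0)=0$.

If $|\alpha_p(t)-\alpha_q(t)|=\pi$ for some $t$, then $z_p(t)/z_q(t)$ is negative. Changing $u_p$ multiplies $z_p(t)$ by any desired positive number and leaves $z_q(t)$ fixed. This would produce a zero for $S_p\cup S_q$, contrary to the induction hypothesis. By continuity, $|\alpha_p(1)-\alpha_q(1)|<\pi$ for all $p,q$.

All the arguments therefore lie in an interval of length less than $\pi$. The numbers $z_p(1)$ lie in one open half-plane through the origin, so their sum $Z(u+i\theta)$ is nonzero. □

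**Corollary 5.1 (Real roots).** *For an exact cover system and integral $c$, the Laurent polynomials $\sum_{y\in S}e^{u^{\mathsf T}y}z^{c^{\mathsf T}y}$ have only real roots for all $u$ if and only if $D_c\le1$.*

*Proof.* Write a nonzero root as $z=e^{x+it}$ and absorb $xc$ into $u$. If $D_c\le1$, Theorem 1.2(b) excludes $|t|<\pi$. If $D_c\ge2$, Theorem 1.2(c) gives a root with argument near $\pi/D_c$, which is not real. □

**Stable sets.** Encode the stable sets of a nonempty graph by $y_v+y_w+s_{vw}=1$, with a 0–1 slack for each edge. The moves conformal to a difference of two stable sets switch unions of components of their symmetric difference. Thus the difference is primitive exactly when that induced subgraph is connected, as in Chvátal [3].

For the size statistic, $D_c$ is therefore the largest difference between the sizes of the two sides of a connected induced bipartite subgraph. With any positive vertex weights, the independence polynomial has no zero with $|\arg z|<\pi/D_c$. No larger sector works for all weights. In a claw-free graph these subgraphs are paths and even cycles, so $D_c=1$ and we recover [2].

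**Matchings.** Perfect matchings form an exact cover system whose edge vectors are alternating cycles. Theorem 1.2 gives the optimal strip for every choice of edge values $c$. For arbitrary matchings, add a slack at each vertex. An edge vector is now an alternating path or cycle and changes at most two slacks. With positive edge weights and slack phases of magnitude less than $\pi/2$, we recover the multivariate theorem of [9].

## 6 Capacities and examples

### 6.1 Larger boxes

Let $\bar D_c$ be the maximum of $|c^{\mathsf T}g|$ over all primitive moves of $A$. This is the constant of [13], and $D_c\le\bar D_c$.

**Corollary 6.1.** *Draw an integer solution of $Ay=b$, $0\le y\le U$, with probability proportional to $\prod_i w_i(y_i)$. Suppose that each polynomial $\sum_{k=0}^{U_i}w_i(k)z^k$ has positive coefficients and only real roots. Then Theorem 1.1 holds with $\bar D_c$ in place of $D_c$. The same is true for weights $\prod_i\lambda_i^{y_i}/y_i!$, with $\lambda_i>0$, on a finite nonempty fiber $\{y\in\mathbb Z_{\ge0}^n:Ay=b\}$.*

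*Proof.* Factor the $i$th polynomial as $w_i(0)\prod_j(1+\lambda_{ij}z)$, where $\lambda_{ij}>0$. Replace column $i$ by $U_i$ copies with 0–1 variables and weights $\lambda_{ij}$. Summing the copies gives the required law.

Let $g$ be a primitive move of the enlarged matrix, and let $\bar g$ be its vector of sums. If two copies of one column have opposite signs in $g$, a difference of their unit vectors is a conformal move. It must equal $g$, so $\bar g=0$. Otherwise $\bar g$ is a move. Any other move conformal to $\bar g$ could be distributed among the copies to contradict the primitivity of $g$. Hence $\bar g$ is primitive, and in both cases $|c^{\mathsf T}\bar g|\le\bar D_c$.

For the factorial weights, use $(1+\lambda_iz/N)^N$ and let $N\to\infty$. The laws converge on the finite fiber, and both bounds pass to the limit. □

The factorial weights give the conditional laws used for exact tests in log-linear models [5].

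### 6.2 Three families of equations

**Few equations.** If $A$ has $m$ rows and entries of magnitude at most $\Delta$, every primitive move satisfies $\|g\|_1\le(2m\Delta+1)^m$ [6]. Condition independent Bernoulli variables, with arbitrary means in $(0,1)$, on any feasible system $Ay=b$. By (1), every nonconstant linear statistic has normal error at most

$$5(2m\Delta+1)^m\|c\|_\infty/\sigma,$$

where $\sigma^2$ is its conditional variance. The conditioning event may be arbitrarily unlikely.

**Height functions.** On a finite connected graph, prescribe integer heights on a nonempty vertex set $R$. Choose uniformly an extension $h$ that changes by $\pm1$ along every edge, assuming that one exists. Orient the edges and put $y_{vw}=(h(w)-h(v)+1)/2$. The extensions correspond to the 0–1 solutions of the equations fixing the total increment on cycles and on paths between vertices of $R$. Each height is an affine function of $y$.

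A move is the gradient of an integer function $p$ that vanishes on $R$, and it changes $h$ by $2p$. If $p$ takes a positive value, the gradient of $\mathbf 1_{\{p>0\}}$ is a conformal move. The negative case is symmetric. For a primitive move, $p$ is therefore plus or minus an indicator function.

Thus $D_c\le2$ for every height and every difference of two heights. When its variance is positive, such a statistic is within $10/\sigma$ of a normal law. Wu [19] proved a central limit theorem for this model on the square lattice. The present bound holds on every finite connected graph and for all feasible boundary values.

**Unimodular systems.** Let $M$ be totally unimodular, let $b$ be integral, and let $a$ be an integer vector whose entries have greatest common divisor one. Write $N_k$ for the number of 0–1 solutions of $My=b+ka$, and assume that some $N_k$ is positive. Choose an integral $q$ with $q^{\mathsf T}a=1$. The union of these solution sets is defined by

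$$(I-aq^{\mathsf T})(My-b)=0,$$

and $k=c^{\mathsf T}y-q^{\mathsf T}b$ for $c=M^{\mathsf T}q$.

A move $g$ satisfies $Mg=\ell a$ with $\ell=c^{\mathsf T}g$. If $\ell\ge2$, then $g/\ell$ solves $Mx=a$ in the box between $0$ and $g$. Total unimodularity gives an integral solution in that box, which is a conformal move other than $g$. Hence $D_c\le1$.

By Theorem 1.2(a), $\sum_kN_kz^k$ has no nonzero root with $\operatorname{Re}z\ge0$. Theorem 1.1 and Corollary 2.4 also apply. For example, this covers the numbers of $k$-regular spanning subgraphs of any bipartite graph.
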